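# The Price of Bounded Memory for Stackelberg Equilibrium in Sequential Games without Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg equilibrium, a leader announces a strategy and a follower replies optimally. Consider two-player perfect-information games without chance nodes on a directed acyclic graph with $n$ nodes. Optimal commitment is NP-hard without memory, while Aradhye, Bošanský and Hlaváček give a polynomial time algorithm with $O(n)$ deterministically updated memory states. We determine what happens in between. If the leader's utilities are non-negative and $3\le k\le n/72$, a limit of $k$ states costs her a factor $2^{\Theta(n/k)}$ in the worst case, and a polynomial time algorithm attains this bound. For fixed $\delta>0$ and $k\le n^{1-\delta}$, it is NP-hard to approximate the best $k$-state commitment within a factor $2^{(n/k)^{1-\delta}}$, even using any constant multiple of $k$ states. On graphs with cycles, we construct games with utilities in $[0,1]$ and value at least $1/2$ in which $k$ states earn only $O(k/n)$. These games also refute the claim that some equilibrium visits every node at most twice.

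## 1 Introduction

In the model of von Stackelberg [11], one player, *the leader*, binds herself to a strategy before the other player, *the follower*, chooses his. If the follower resolves ties in her favour, the resulting solution is the *strong Stackelberg equilibrium* (SSE). Its computation has been studied widely since the work of Conitzer and Sandholm [6].

We consider sequential games on a directed acyclic graph (DAG) or a general directed graph. The players take turns moving along edges and are paid on reaching a leaf. Throughout the paper, information is perfect, there are no chance nodes, and the leader's utilities are non-negative.

Two results frame the problem. Letchford and Conitzer [8] proved that an SSE on a DAG is NP-hard to compute if mixed strategies may depend only on the current node. Aradhye, Bošanský and Hlaváček [1] let strategies depend also on a public memory state, and gave a polynomial time algorithm whose number of states is linear in the size of the graph. Memory thus improves the leader's utility and also removes the hardness.

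### 1.1 Our contributions

Can these benefits be obtained with sublinear memory? How much does the leader lose with $k$ states, and how large must $k$ be before the problem becomes tractable? We show that both benefits require almost linear memory.

Let $n$ be the number of nodes. Write $\mathrm{val}$ for the leader's SSE utility and $\mathrm{val}_k$ for her best utility with $k$ states.

Our first result determines the price of bounded memory on DAGs, up to the constant in the exponent. For $k\ge3$, we compute in polynomial time a $k$-state commitment earning at least $2^{-9n/k}\,\mathrm{val}$ (Theorem 1). Conversely, there are games with $\mathrm{val}>0$ and
$$\mathrm{val}_k\le 2^{-\lfloor n/(72k)\rfloor}\,\mathrm{val}$$
(Theorem 2). The linear memory of [1] is therefore necessary even for a constant-factor approximation.

One might still hope to compete with the best $k$-state commitment. Our second result rules this out unless P = NP. Fix $C\ge1$ and $\delta>0$, and let $k\le n^{1-\delta}$. Then it is NP-hard to distinguish games that have an exact SSE with $k$ states from games in which $Ck$ states earn at most $2^{-(n/k)^{1-\delta}}\,\mathrm{val}$ (Theorem 3). The exponent in Theorem 1 is thus almost optimal against this weaker benchmark too. For $k=1$, the result strengthens the NP-hardness of [8] to inapproximability within $2^{n^{1-\delta}}$.

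These bounds concern ratios, and the games behind them have very small values. We also give additive bounds for leader utilities in $\{0,1\}$. On DAGs, no fixed number of states gives a nontrivial additive guarantee (Proposition 1). With cycles, a game of value at least $1/2$ can have $\mathrm{val}_k=O(k/n)$ (Theorem 4). Every SSE of that game visits the root $\Omega(n)$ times in expectation. This refutes Proposition 2 of [1], according to which two visits suffice.

### 1.2 Related Work

Letchford and Conitzer [8] solve games on trees by tracking achievable utility pairs in the plane. Bošanský et al. [4] extend this method to correlated commitment, and also treat pure commitment on DAGs. Zhang, Cheng and Conitzer [12,13] solve planning with participation constraints and correlated commitment in turn-taking stochastic games. They rely on the pivotal points at which the follower's constraint binds. Our Lemma 2 is a version of the two-point mixtures of [8,1] and of these pivotal points, and Lemma 6 uses the same planar geometry. In our lower bounds the follower can only stop or continue, as in [12].

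Bounded memory has been studied in other models. Letchford et al. [9] prove NP-hardness for stochastic games when strategies depend on a bounded part of the history. Gupta, Schewe and Wojtczak [7] study bounded memory in discounted sum games, where the leader may need infinite memory. Černý, Bošanský and An [5] represent strategies in extensive-form games by automata. We know of no earlier tight bound on the ratio $\mathrm{val}/\mathrm{val}_k$ in the model of [1].

Sections 2 and 3 describe the model. Sections 4, 5 and 6 give the algorithm, the lower bound and the hardness result for DAGs. Section 7 treats graphs with cycles, and Section 8 concludes.

## 2 Sequential games

**Definition 1.** A *game* consists of a finite directed graph with $n$ nodes and a root. Every node that is not a leaf belongs to the leader or to the follower, who chooses one of its children. Every leaf carries rational utilities $(u_1,u_2)$ for the leader and the follower, with $u_1\ge0$. An infinite play pays both players $0$.

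**Histories and strategies.** A *history* is a finite walk from the root. A strategy assigns a distribution over children to each history ending at a node of its player. A history is *reached* under a strategy profile if it has positive probability. Utilities *at* a history are conditional expected utilities.

**Strong Stackelberg equilibrium.** A *commitment* is a profile in which the follower's strategy is a best response, among all his history-dependent strategies, to the leader's strategy. The supremum of the leader's utility over commitments is $\mathrm{val}$, and an SSE is a commitment attaining it. We write $\mathrm{val}(v)$ for the value of the game started at $v$.

### 2.1 Preliminary results

On a DAG, the follower's *maxmin value* $\mu(v)$ equals $u_2(v)$ at a leaf. It is the minimum over the children at a leader node, and the maximum at a follower node. The follower can secure $\mu(v)$ from $v$. The leader can hold him to $\mu(v)$ with the memoryless *punishing strategy*, which always chooses a minimizing child.

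A *scheme* is a profile in which the follower's strategy is pure and, at every reached history ending at a node $w$, his utility is at least $\mu(w)$. The following fact is standard; compare [1,4].

**Lemma 1.** *On a DAG, $\mathrm{val}(v)$ is the maximum leader utility of a scheme from $v$. A scheme becomes a commitment if the leader answers every deviation with the punishing strategy.*

*Proof.* A mixed best response is a mixture of pure best responses, and one of these is at least as good for the leader. The resulting profile is a scheme, since otherwise the follower would gain by switching to his maxmin strategy at a reached history.

Conversely, a first deviation from a scheme at a node $w$ earns at most $\mu(w)$ after punishment, so it is not profitable. The maximum exists because, for each pure follower strategy, the probabilities of plays under schemes form a polytope. ∎

## 3 Strategy profiles with Memory

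We use the definition of [1].

**Definition 2.** A profile *with $k$ memory states* has a set $M$ of $k$ states, an initial state, and a deterministic update function. When an edge $(v,w)$ is traversed in state $m$, the state becomes $\mathcal M(m,v,w)$. The distribution of each move depends only on the current node and state. The supremum of the leader's utility over commitments of this form is $\mathrm{val}_k$.

**Example 1.** A leader node $H$ has children $(1,0)$ and $(0,1)$. It can be entered from two follower nodes, where the follower may instead stop with utility $1/2$ and $9/10$, respectively. If he is to continue, the leader may choose $(1,0)$ with probability at most $1/2$ after the first node, and at most $1/10$ after the second. A single memory state that serves both entrances wastes most of the value of the first.

Our lower bounds create many such entrances, make them equally important to the leader, and let the losses multiply.

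## 4 Algorithm with Bounded Memory for Games on a DAG

**Theorem 1.** *Given a game on a DAG with $n$ nodes and an integer $k\ge3$, one can compute in polynomial time a commitment with at most $k$ states whose leader utility is at least $2^{-9n/k}\,\mathrm{val}$.*

An upward pass builds an optimal scheme out of at most $3n$ paths. A pruning pass then deletes paths until few of them meet at any node.

**Upward pass**

A *plan* at a non-leaf node $v$ has one of two forms.

1. It is a path from $v$ to a leaf $a$ on which $\mu\le\mu(a)$. Its value is $u_1(a)$.
2. It consists of a *stem*, two *branches* and a probability $p$. The stem is a path from $v$ to a leader node. The branches are paths that start at distinct children of that node and end at nodes $a$ and $b$. They are taken with probabilities $p$ and $1-p$. We require $\mu\le\mu(a)$ on the first branch, $\mu\le\mu(b)$ on the second, and $\mu\le p\mu(a)+(1-p)\mu(b)$ on the stem. Its value is $p\,\mathrm{val}(a)+(1-p)\,\mathrm{val}(b)$.

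**Lemma 2.** *The largest value of a plan at $v$ is $\mathrm{val}(v)$.*

*Proof.* Any scheme from a node $a$ pays the follower at least $\mu(a)$. Hence a plan followed by optimal schemes at its endpoints is a scheme, and it pays the leader the value of the plan.

For the converse, call a reached history *tight* if the follower's utility there equals $\mu$ of its last node. Histories ending at leaves are tight. Choose an optimal scheme that minimizes the number of reached histories plus the number of reached histories that are not tight. If the leader never randomizes at a reached history, the scheme gives a plan of the first form.

Otherwise, let $h$ be the first reached history at which she randomizes. Let $h_1,\dots,h_m$ be the first tight histories strictly after $h$. Denote their probabilities by $p_i$, and the follower's and leader's utilities there by $x_i$ and $y_i$.

Suppose that $m\ge3$. Then there is a vector $d\ne0$ with
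$$\sum_i d_i=0,\qquad \sum_i d_ix_i=0,\qquad \sum_i d_iy_i\ge0 .$$
The follower's strategy is pure, so the leader can change the probabilities to $p_i+td_i$ while keeping the continuation at every $h_i$. The follower's utility at $h$ and before it does not change. His constraints strictly between $h$ and the $h_i$ are slack at $t=0$. Increase $t$ until one of these becomes tight or a probability becomes zero. This gives an optimal scheme with a smaller count, a contradiction.

Thus $m=2$, and $h_1,h_2$ pass through distinct children. Let $a,b$ be their last nodes. Then $x_1=\mu(a)$, $x_2=\mu(b)$, $y_1\le\mathrm{val}(a)$ and $y_2\le\mathrm{val}(b)$. So the scheme begins with a plan of value at least $\mathrm{val}(v)$. ∎

The algorithm selects a best plan at every non-leaf node, in reverse topological order. Following these plans one after another is an optimal scheme.

**Pruning pass**

Call the paths of the selected plans *pieces*. There are at most $3n$ of them. A piece *occupies* all its nodes, except that a branch does not occupy its last node. Since the graph is acyclic, no play uses two pieces that occupy the same node.

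In the *default continuation*, both players move towards a reachable leaf with the largest follower utility. This is a memoryless rule. To *delete* a piece means to switch permanently to the default whenever that piece would begin. Deletion cannot lower the follower's utility at an earlier history, and the default pays him at least $\mu$ everywhere. So the result is again a scheme.

The *contribution* of a piece is the expectation of $u_1$ times the indicator that the piece is used. Since $u_1\ge0$, deleting a piece costs the leader at most its contribution.

While some non-leaf node is occupied by at least $k-1$ surviving pieces, delete the one among them with the smallest current contribution. These pieces are used on disjoint events. The leader therefore keeps a fraction of her current utility that is at least
$$1-\frac1{k-1}\ge4^{-1/(k-1)}.$$
After at most $3n$ deletions she has at least $2^{-6n/(k-1)}\,\mathrm{val}\ge2^{-9n/k}\,\mathrm{val}$.

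At each non-leaf node, give the surviving pieces that occupy it distinct numbers from $\{1,\dots,k-2\}$. The memory holds the number of the current piece. This number and the traversed edge determine the next piece, because the two branches of a plan start at distinct children. One further state is used for the default and one for punishment. By Lemma 1, the result is a commitment.

**Runtime Analysis**

To find a best plan of the second form, enumerate the end of the stem, two of its children, the nodes $a,b$, and a bound $\theta$ on $\mu$ along the stem. The bound ranges over the at most $n$ values of $\mu$. The paths are found by reachability tests. The best feasible $p$ is $0$, $1$, or the solution of $p\mu(a)+(1-p)\mu(b)=\theta$. Plans of the first form need only reachability tests.

A play uses each selected plan at most once. So the product of the denominators of the selected probabilities and of the utilities is a common denominator for all values and contributions. These numbers have polynomial length and are computed by passes over the graph. This proves Theorem 1. ∎

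For $k\ge3n+2$ nothing is deleted, and we recover the statement of Theorem 1 in [1].

## 5 Lower Bound for Games on a DAG

**Theorem 2.** *For all positive integers $n$ and $k$, there is a game on a DAG with $n$ nodes, out-degree at most two and leader utilities in $\{0,1\}$, such that $\mathrm{val}>0$ and*
$$\mathrm{val}_k\le2^{-\lfloor n/(72k)\rfloor}\,\mathrm{val}.$$

The construction has a rational parameter $0<\varepsilon\le1/24$. Section 6 uses the same components.

**Gates**

We build games from the following nodes. Each has an integer *level*, and each except a fork has a *cap* $c(v)$.

- The *prize* is the leaf $(1,0)$. It has level $0$ and cap $0$.
- A *blank* of level $\ell$ is a leaf $(0,\ell)$. It has cap $0$.
- A *fork* of level $\ell$ is a leader node with a *low* child of level $\ell-1$ and a *high* child of level $\ell$. Neither child is a fork.
- A *gate* $g$ of level $\ell$ and cap $c$ is a follower node. He can stop at a leaf $(0,\ell-c)$ or continue to a fork of level $\ell$. The low and high children of this fork are denoted by $g^-$ and $g^+$.
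- A *choice node* is a leader node whose children are gates with a common level and cap. It has the same level and cap as its children.

Unless stated otherwise, a gate has its own fork and $g^+$ is a new blank. All our caps are at most $2\varepsilon$, and all our gates satisfy $c(g^+)\le\varepsilon\,c(g)$. Every leaf below a node of level $\ell$ pays the follower at most $\ell$.

Given a commitment, let $Y(v)$ be the largest leader utility at a reached history ending at $v$. Put $Y(v)=0$ if there is no such history.

**Lemma 3.** *In any commitment, at a reached history that enters a fork from a gate $g$, the leader chooses the low child with probability at most $c(g)$. Consequently,*
$$Y(g)\le c(g)\,Y(g^-)+Y(g^+).$$

*Proof.* If that probability is $q$, continuing pays the follower at most $\ell-q$. Stopping pays him $\ell-c(g)$. ∎

In a *canonical profile*, the follower never stops and the leader fixes one child at each choice node. After a gate $g$, she chooses the low child with probability
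$$\pi(g)=\frac{c(g)-c(g^+)}{1+c(g^-)-c(g^+)},\qquad\text{so that}\qquad(1-3\varepsilon)\,c(g)\le\pi(g)\le c(g).\tag{1}$$
By induction, the follower's utility at a node of level $\ell$ and cap $c$ is exactly $\ell-c$. He is indifferent at every gate, so the profile is a commitment.

Let $W(v)$ be the leader's utility at $v$ under a canonical profile. In our games all children of a choice node have the same $W$, so $W$ does not depend on the choices. For nodes with $W(v)>0$, put
$$r(v)=Y(v)/W(v).$$
This ratio compares a given commitment with a canonical one.

**Sums**

Let $v_1,\dots,v_K$ have the same level, the same cap and the same value $W(v_i)=w>0$. For $1\le i\le K$, create two gates:

- $A_i$ has cap $\varepsilon^{K+1-i}$ and $A_i^-=v_i$.
- $S_i$ has cap $\varepsilon^i$, with $S_i^-=A_i$ and $S_i^+=S_{i+1}$. Here $S_{K+1}$ is a blank.

We write $\mathrm{Sum}(v_1,\dots,v_K)=S_1$. This gate has cap $\varepsilon$.

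**Lemma 4.** *In every commitment,*
$$r(S_1)\le\frac1{1-8\varepsilon}\cdot\frac1K\sum_{i=1}^Kr(v_i).$$

*Proof.* Lemma 3 gives $Y(S_1)\le\varepsilon^{K+1}\sum_iY(v_i)$. A canonical profile gets from $S_1$ to each $S_i$ with probability at least $1-\sum_{j\ge1}\varepsilon^j\ge1-2\varepsilon$. By (1),
$$W(S_1)\ge(1-2\varepsilon)(1-3\varepsilon)^2K\varepsilon^{K+1}w\ge(1-8\varepsilon)K\varepsilon^{K+1}w.\qquad∎$$

**Registers**

Let $z$ be the prize or a gate of cap $\varepsilon$, with $W(z)>0$. Put $b_j=\varepsilon^j/(1-\varepsilon^j)$. Then
$$\frac{b_j}{1+b_j}=\varepsilon^j\qquad\text{and}\qquad b_{j+1}\le\varepsilon b_j .$$

A *register with $L$ ports over $z$* has a shared fork $H$, whose low child is $z$ and whose high child is a blank. For $1\le j\le L$ it has three gates:

- $B_j$ has cap $b_j$ and continues to $H$.
- $B_j'$ has cap $b_{L+1-j}$ and low child $B_j$.
- The *port* $P_j$ has cap $\varepsilon$ and low child $B'_j$.

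The next lemma says that one memory state can serve only about one port.

**Lemma 5.** *All ports have the same value $W$. For every commitment with $\kappa$ states, there are $f_1,\dots,f_L\in[0,1]$ such that*
$$\sum_{j=1}^Lf_j\le\frac{\kappa}{1-\varepsilon}\qquad\text{and}\qquad r(P_j)\le\frac{f_j\,r(z)}{1-3\varepsilon}.$$

*Proof.* By (1),
$$W(P_j)=\frac{\varepsilon}{1+b_{L+1-j}}\cdot\frac{b_{L+1-j}}{1+b_j}\cdot\frac{b_j}{1+c(z)}\,W(z)=\frac{\varepsilon^{L+2}}{1+c(z)}\,W(z).$$

Let $q_m$ be the probability of moving from $H$ to $z$ in state $m$. Define
$$f_j=\max\{q_m/b_j:\ q_m\le b_j\},$$
with $f_j=0$ if the set is empty. For a fixed $m$, the numbers $q_m/b_j$ that are at most $1$ sum to at most $1+\varepsilon+\varepsilon^2+\cdots$. Summing over $m$ proves the first inequality.

By Lemma 3, a state $m$ in which $H$ is reached from $B_j$ satisfies $q_m\le b_j$. Hence $Y(B_j)\le f_jb_jY(z)$. Two more applications of Lemma 3 give
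$$Y(P_j)\le\varepsilon\,b_{L+1-j}\,b_j\,f_j\,Y(z)\le\frac{\varepsilon^{L+2}}{(1-\varepsilon)^2}\,f_j\,Y(z).$$
Finally, $c(z)\le\varepsilon$ and $(1+\varepsilon)/(1-\varepsilon)^2\le1/(1-3\varepsilon)$. ∎

*Proof of Theorem 2.* Take $\varepsilon=1/24$ and let $z_0$ be the prize. Given $z_t$, build a register with $4k$ ports over it, and let $z_{t+1}$ be the Sum of these ports. By Lemmas 4 and 5, every $k$-state commitment satisfies
$$r(z_{t+1})\le\frac{r(z_t)}{4(1-8\varepsilon)(1-3\varepsilon)(1-\varepsilon)}\le\frac{r(z_t)}{4(1-12\varepsilon)}=\frac{r(z_t)}2 .$$

Each stage adds $68k+3$ nodes. Build $R=\lfloor n/(72k)\rfloor$ stages, and pad the game to $n$ nodes with a path of leader nodes leading to $z_R$. Since $r(z_0)\le1$, we obtain $\mathrm{val}_k\le2^{-R}W(z_R)$. The canonical profile gives $\mathrm{val}\ge W(z_R)>0$. ∎

The follower's utilities in this game have $O(k+\log n)$ bits. In a much larger game, the gap can also be made additive.

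**Proposition 1.** *For every $k$ and $\eta>0$, there is a game on a DAG with leader utilities in $\{0,1\}$ such that $\mathrm{val}\ge1-\eta$ and $\mathrm{val}_k\le\eta$.*

*Proof.* Take a game $G$ from Theorem 2 with $a=\mathrm{val}>b=\mathrm{val}_k$, and scale the follower's utilities into $[0,1]$. His *regret* in a profile is what he would gain by switching to a best response. The $k$-state profiles of $G$ form a compact set on which regret and utilities are continuous. Hence there is a rational $\tau\in(0,1/2)$ such that every $k$-state profile with regret at most $2\tau$ pays the leader at most $b+(a-b)/3$.

Play $G$ for $R$ rounds, using a fresh copy for each sequence of earlier leaves. The follower receives the sum over $j$ of $\tau^j$ times his utility in round $j$. The leader receives $1$ if at least $R(a+b)/2$ rounds end at the prize, and $0$ otherwise.

Repeating an SSE of $G$ is a commitment, and it wins the rounds independently with probability $a$.

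Now take a $k$-state commitment and a reached history at the start of round $j$. Later rounds change the follower's utility by at most $2\tau^{j+1}$, so the induced $k$-state profile of $G$ has regret at most $2\tau$. The round is therefore won with conditional probability at most $b+(a-b)/3$. For large $R$, the Azuma–Hoeffding inequality gives both claims. ∎

## 6 Hardness of Bounded Memory for Games on a DAG

**Theorem 3.** *Fix $0<\delta<1$ and an integer $C\ge1$. Let $k=k(n)$ be an integer function, computable in time polynomial in $n$, with $1\le k\le n^{1-\delta}$. For games on DAGs with $n$ nodes, leader utilities in $\{0,1\}$ and $\mathrm{val}>0$, it is NP-hard to distinguish between*

*(a) $\mathrm{val}_k=\mathrm{val}$, and*

*(b) $\mathrm{val}_{Ck}<2^{-(n/k)^{1-\delta}}\,\mathrm{val}$.*

Since $\mathrm{val}$ is computable in polynomial time, this implies the inapproximability stated in the introduction. It also shows that the least number of states of an SSE is NP-hard to approximate within any constant factor.

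For case (a), we need canonical profiles to be exactly optimal.

**Lemma 6.** *Consider a game built from the prize by registers, Sums with at most $K$ inputs, and choice nodes whose children have equal $W$. Suppose that its root is a gate and that $\varepsilon\le1/(250K)$. Then every canonical profile is an SSE.*

*Proof.* For a gate $g$, define the slope
$$\lambda(g)=\frac{W(g^-)-W(g^+)}{1+c(g^-)-c(g^+)}.$$
Put $\lambda=\infty$ at the prize and at blanks. At a choice node, let $\lambda$ be the minimum over its children. We first show that
$$0\le\lambda(g)\le\min\{\lambda(g^-),\lambda(g^+)\}.\tag{2}$$

Every gate satisfies $W(g^+)\le W(g^-)/8$. This is trivial if $g^+$ is a blank. Otherwise $g=S_i$ in a Sum with $K'\le K$ inputs of value $w$. There it follows from
$$W(S_{i+1})\le K'\varepsilon^{K'+1}w\qquad\text{and}\qquad W(A_i)\ge(1-3\varepsilon)\varepsilon^{K'}w .$$
Consequently, every gate satisfies
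$$W(g^-)/2\le\lambda(g)\le2W(g^-)\qquad\text{and}\qquad W(g)\le(2\varepsilon+1/8)\,W(g^-)\le W(g^-)/4 .$$
So $\lambda(v)\ge2W(v)$ at every gate, and hence at every choice node. This gives $\lambda(g^-)\ge2W(g^-)\ge\lambda(g)$. If $g^+$ is not a blank, then $g=S_i$ and
$$\lambda(S_{i+1})\ge W(A_{i+1})/2=W(A_i)/(2\varepsilon)\ge\lambda(S_i).$$
This proves (2).

Now fix any commitment. Consider a reached history ending at a node $v$ with level $\ell$ and cap $c$. Let $x$ and $y$ be the follower's and leader's utilities there. Then $x\ge\ell-c$, because the follower can stop at any gate. We claim that
$$y+\lambda x\le W(v)+\lambda(\ell-c)\qquad\text{for all finite }\lambda\in[0,\lambda(v)].\tag{3}$$

The proof is by induction from the leaves. Equality holds at the prize and at blanks. At a choice node, (3) follows by averaging over the children.

At a gate $g$, first take $\lambda=\lambda(g)$. By (2), the induction hypothesis applies to $g^-$ and $g^+$. By the definitions of $\lambda(g)$ and $\pi(g)$, the right-hand side of (3) is the same for $g^-$, $g^+$ and $g$. The stopping leaf also satisfies the bound for $g$, since $W(g)\ge0$. Averaging proves (3) for $\lambda=\lambda(g)$. It follows for smaller $\lambda$ because $x\ge\ell-c$.

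At the root, (3) with $\lambda=0$ says that no commitment pays the leader more than $W$. ∎

We reduce from *Label Cover*. An instance is a bipartite multigraph with edge set $E$ and no isolated vertices, together with an alphabet $\Sigma$ and a non-empty relation $R_e\subseteq\Sigma\times\Sigma$ for each edge. A labeling $\alpha$ of the vertices satisfies $e=uv$ if $(\alpha(u),\alpha(v))\in R_e$. The PCP theorem [2,3] and parallel repetition [10] give the following.

> For every $\eta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than an $\eta$ fraction of them.

*Proof of Theorem 3.* Take $\eta=1/(80C^2)$. The numbers $n$ and $k=k(n)$ are fixed at the end. Put $K=\max\{k,|E|,2\}$ and $\varepsilon=1/(250K)$.

**Construction.** Let $z_0$ be the prize. Given $z_t$, build the next stage as follows.

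1. For each vertex $u$, build a register over $z_t$ with $k|\Sigma|$ ports. Index the ports by the pairs $(a,i)\in\Sigma\times\{1,\dots,k\}$.
2. Let $T_{u,a}$ be the Sum of the ports $(a,1),\dots,(a,k)$ of that register.
3. For each edge $e=uv$, create a choice node $Q_e$. Its children are the gates $\mathrm{Sum}(T_{u,a},T_{v,b})$ for $(a,b)\in R_e$.
4. Let $z_{t+1}$ be the Sum of all nodes $Q_e$.

All ports of a stage have the same level, cap and value $W$, by the formula in Lemma 5. The same then holds for all $T_{u,a}$, for all children of choice nodes, and for all $Q_e$. So the Sums are well defined and Lemma 6 applies. After $R$ stages, the game rooted at $z_R$ has $\mathrm{val}=W(z_R)>0$.

**Satisfiable instances.** Let $\alpha$ satisfy every edge. Take the canonical profile that chooses the pair $(\alpha(u),\alpha(v))$ at each $Q_{uv}$. Whatever the follower does, the register of $u$ is entered only through the $k$ ports $(\alpha(u),i)$.

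This profile needs memory only at the shared forks. Set the state to $i$ on the edge from $B_{(\alpha(u),i)}$ to the shared fork of $u$. In state $i$, use the canonical probability of that gate. This implements the profile with $k$ states, so (a) holds by Lemma 6.

**Unsatisfiable instances.** Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix a commitment with $Ck$ states and a stage. Apply Lemma 5 to the register of $u$, and let $F(u,a)$ be the average of the $k$ numbers $f_{(a,i)}$. Then
$$0\le F(u,a)\le1\qquad\text{and}\qquad\sum_aF(u,a)\le2C.$$
Hence the list $\Lambda(u)=\{a:F(u,a)>1/2\}$ has at most $4C$ elements.

Call $e=uv$ *covered* if $R_e$ meets $\Lambda(u)\times\Lambda(v)$. We use the standard list-decoding argument. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. A covered edge is satisfied with probability at least $1/(16C^2)$. So the fraction of covered edges is at most $16C^2\eta=1/5$.

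The quantity
$$\max_{(a,b)\in R_e}\frac{F(u,a)+F(v,b)}2$$
is at most $1$ on covered edges and at most $3/4$ on the others. Its average over $E$ is therefore at most $4/5$. At a choice node, $r$ is at most its maximum over the children. Applying Lemma 5 once and Lemma 4 three times gives
$$r(z_{t+1})\le\frac{4/5}{(1-8\varepsilon)^3(1-3\varepsilon)}\,r(z_t)\le\frac{4/5}{1-27\varepsilon}\,r(z_t)\le0.9\,r(z_t).$$
Thus $\mathrm{val}_{Ck}\le0.9^R\,\mathrm{val}$.

**Size.** A stage has at most $sk$ nodes, where the integer $s=O(|E|)$ does not depend on $k$. Choose
$$n=(10s)^{\lceil1/\delta^2\rceil},\qquad k=k(n),\qquad R=\left\lfloor\frac{n-1}{sk}\right\rfloor,$$
and pad the game to $n$ nodes as before. Since $(n/k)^\delta\ge n^{\delta^2}\ge10s$, we have
$$R\ge10(n/k)^{1-\delta}-2\ge7(n/k)^{1-\delta}.$$
As $0.9^7<1/2$, this gives (b). All utilities have polynomial length, so the reduction runs in polynomial time. ∎

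## 7 Lower Bound for Games on Directed Graphs

With cycles, a single play can pass through the same node many times. This gives a linear lower bound even for a constant additive error.

**Theorem 4.** *For every integer $K\ge3$, there is a game on a directed graph with $4K+2$ nodes, utilities in $[0,1]$ and $\mathrm{val}\ge1/2$, such that:*

*(i) every commitment pays the leader at most $2/K$ times the expected number of visits to the root;*

*(ii) $\mathrm{val}_k\le4k/K$ for every $k$.*

*Proof.* Put $p=2/K$. The root $z$ is a leader node. Its children are a leaf $(0,1)$ and follower nodes $v_1,\dots,v_K$. At $v_i$, the follower can stop at a leaf $(0,1-p2^{-i})$ or continue to a leader node $w_i$. At $w_i$, the leader can take a *winning leaf* $(1,1-2^{-i})$ or return to $z$. We call $1-u_2$ the follower's *loss*. It is non-negative on every play, including infinite ones.

Let the leader move to $v_i$ on the $i$-th visit to $z$, and to $(0,1)$ on visit $K+1$. At each $w_i$, let her take the winning leaf with probability $p/2$. If the follower never stops, his expected loss at $v_i$ is at most
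$$\sum_{j\ge i}\frac p2\,2^{-j}=p2^{-i}.$$
So never stopping is a best response, and $\mathrm{val}\ge1-(1-1/K)^K\ge1/2$.

In any commitment, the follower's expected loss at a reached history ending at $w_i$ is at most $p2^{-i}$, since he could have stopped at $v_i$. The leader therefore takes the winning leaf there with probability at most $p$. Every visit to a node $w_i$ follows a separate visit to $z$, which proves (i).

For (ii), fix a $k$-state commitment. Let $D(m)$ be the follower's expected loss from $z$ in state $m$. Call a reached history ending at some $w_i$ an *$m$-attempt* if returning to $z$ would produce state $m$. If this attempt wins with probability $q$, then $q\le p<1$ and
$$q2^{-i}+(1-q)D(m)\le p2^{-i}.$$
Hence $D(m)\le p2^{-i}$. In other words, a winning $m$-attempt causes a loss of at least $D(m)/p$.

Suppose that $z$ is reached in state $m$. Let $\beta$ be the probability that the play from there ends with a winning $m$-attempt. Then $D(m)\ge\beta D(m)/p$, so $\beta\le p$ if $D(m)>0$. If $D(m)=0$, then $\beta=0$, since every winning leaf has positive loss.

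The first $m$-attempt of a play wins with probability at most $p$. If it fails, the play is at $z$ in state $m$. So the play ends with a winning $m$-attempt with probability at most $2p$. Summing over the $k$ states gives $\mathrm{val}_k\le2kp=4k/K$. ∎

Proposition 2 of [1] asserts that every game without chance nodes and with non-negative utilities has an SSE that visits each node at most twice. For $K\ge9$, part (i) contradicts it, because such a commitment earns at most $4/K<1/2$. The two-pass argument given in [1] for general directed graphs relies on that proposition. Our example does not rule out a different polynomial time algorithm for those graphs.

## 8 Concluding remarks

For games on DAGs without chance nodes, both benefits of memory found in [1] require nearly all the memory used there. For $3\le k\le n/72$, the worst-case price of $k$ states is $2^{\Theta(n/k)}$. For $k\le n^{1-\delta}$, even approximating the best $k$-state commitment within $2^{(n/k)^{1-\delta}}$ is NP-hard. With cycles, linearly many states and linearly many visits can be needed for a constant additive error.

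Two questions remain. Theorem 3 excludes constant-factor approximations of the least memory of an SSE, and we do not know whether polynomial factors can be excluded. Also, Lemma 5 uses that memory updates are deterministic, as they are in [1]. We have not determined the price of bounded memory when updates may be randomized.
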